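# When Algebraic and Geometric Multiplicities Certify a Local Linearization of a Square Rational Matrix, and When They Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearization of a rational matrix at a point must reproduce all the partial multiplicities there. This paper studies how much of that requirement has to be checked when the pencil depends holomorphically on the data. Let $G(\lambda)$ be a regular $m\times m$ complex rational matrix with no pole at $\lambda_0$. We prove that there is a rank one matrix $B$ with the following property. Suppose that a square pencil depends holomorphically on $(D,t)\in\mathbb C^{m\times m}\times\mathbb C$ and, for all small $(D,t)$, has at $\lambda_0$ the same algebraic and geometric multiplicities as $G(\lambda)+D+t(\lambda-\lambda_0)B$. Then at $(D,t)=0$ it is a linearization of $G(\lambda)$ at $\lambda_0$. The scalar $t$ cannot be omitted. Without it, the partial multiplicities of the pencil are only majorized by those of $G(\lambda)$, and we construct examples realizing every such majorization between two pairs of positive integers. In an open set without poles, and for $m\ge2$, geometric multiplicities alone suffice if they are correct for every constant perturbation. Further examples show that the test at a point fails when the data are restricted to be real or triangular.

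## 1. Introduction

Rational eigenvalue problems are usually solved by replacing the rational matrix with a pencil. Dopico, Marcaida, Quintana and Van Dooren [7] gave this step a precise meaning at a point and in a target set. By their spectral characterization [7, Theorem 4.8], a local linearization must reproduce every elementary divisor in the set.

One motivation for that theory was a gap in the numerical literature. As observed in [7], the papers [13, 15, 18, 19] verify no more than algebraic and geometric multiplicities. For an individual matrix this is insufficient, since the partial multiplicities $(3,1)$ and $(2,2)$ give the same two numbers. The gap was closed for particular classes of pencils in [7, 8, 17] by using their block structure.

Pencils used in practice, however, come from formulas that apply to a whole family of matrices. We ask whether such a formula can always give the correct algebraic and geometric multiplicities and yet fail to be a linearization. For square complex matrices and holomorphic formulas, we prove the following results without any assumption on the size or block structure of the pencil.

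1. At a point that is not a pole, the two multiplicities suffice if they are correct under all small perturbations of the constant coefficient combined with one suitable rank one direction in the linear coefficient (Theorem 4.4).
2. If only the constant coefficient varies, the orders of the determinantal divisors of the pencil are bounded below by those of the matrix (Theorem 4.3). For two partial multiplicities, every pair allowed by this bound occurs (Theorem 5.1).
3. In an open set without poles, and for matrices of size at least two, geometric multiplicities alone suffice if they are correct for every value of the constant coefficient (Theorem 3.3).

The closest earlier results that we know concern preserver problems. Frobenius [9] described the linear maps that preserve the determinant. Nonlinear determinant identities are governed by Bruns's classification of the rank one maximal Cohen–Macaulay modules on the generic determinant; see [2]. Baribeau and Ransford [1] proved that a spectrum-preserving $C^1$ diffeomorphism between open sets of matrices preserves similarity classes. Costara and Repovš [4] treated maps that preserve spectral information on all differences of matrices.

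Our hypotheses involve neither linearity, nor invertibility of the map, nor pairs of matrices. We also assume no identity between determinants, and in the first result none follows. For instance, a linearization of $G(2\lambda)$ passes the test at $0$ although its nonzero eigenvalues are halved.

Section 2 collects definitions and known tools. Sections 3 and 4 treat open sets and single points, respectively. Section 5 contains the examples that limit these results. Section 6 applies them to the families considered in [7], and to poles. Section 7 lists some open questions, and one technical proof is given in Appendix A.

## 2. Preliminaries

We work over $\mathbb C$. A square rational matrix is *regular* if its determinant is not identically zero, and *regular at* $\lambda_0$ if it is defined and invertible there.

A *polynomial system matrix* is a polynomial matrix $P(\lambda)$ with a distinguished regular submatrix $A(\lambda)$, the *state matrix*, which may be empty. Its *transfer function* is the Schur complement of $A(\lambda)$. It is *minimal at* $\lambda_0$ if the block row and the block column containing $A(\lambda)$ have full rank at $\lambda_0$. In that case, the elementary divisors of $A(\lambda)$ and $P(\lambda)$ at $\lambda_0$ are, respectively, the pole and zero elementary divisors of the transfer function [7, Theorem 3.6].

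A linear polynomial system matrix is a *linearization of $G(\lambda)$ at $\lambda_0$* if it is minimal at $\lambda_0$ and its transfer function has the same local Smith–McMillan form as $G(\lambda)$, after both are bordered with suitable identity blocks [7, Definition 4.1]. A linearization in a set is a linearization at each of its points. State matrices are empty in this paper, except in Corollary 6.4.

Let $Z(\lambda)$ be an $n\times n$ matrix holomorphic at $\lambda_0$. Write its local Smith form as $\operatorname{diag}((\lambda-\lambda_0)^{\kappa_i})$, where $\infty\ge\kappa_1\ge\dots\ge\kappa_n\ge0$ and an infinite exponent stands for a zero entry. Put
$$
\alpha(Z)=\operatorname{ord}_{\lambda_0}\det Z,\qquad \gamma(Z)=\dim\ker Z(\lambda_0),\qquad \delta_j(Z)=\sum_{i>j}\kappa_i\quad(j\ge0).
$$
For $j<n$, the number $\delta_j(Z)$ is the least order of vanishing of a minor of size $n-j$. We have $\delta_0=\alpha$, and $\delta_j=0$ exactly when $j\ge\gamma$. Moreover,
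$$
\delta_{j-1}(Z)>\delta_j(Z)\quad\text{if } 1\le j\le\gamma(Z)\text{ and }\delta_j(Z)<\infty. \tag{1}
$$

When $\det Z\not\equiv0$, the numbers $\alpha$ and $\gamma$ are the algebraic and geometric multiplicities of $\lambda_0$. Our theorems also cover singular square matrices, with $\alpha=\infty$ and $\gamma$ as defined above.

If $G(\lambda)$ is square and has no pole at $\lambda_0$, then a square pencil $L(\lambda)$ is a linearization of $G(\lambda)$ at $\lambda_0$ if and only if
$$
\delta_j(L)=\delta_j(G)\quad\text{for all } j\ge0. \tag{2}
$$
The test that we compare with (2) is the following.

**Definition 2.1.** Two families of square matrices $X(\lambda;a)$ and $Y(\lambda;a)$, possibly of different sizes, *match at* $\lambda_0$ if they have the same $\alpha$ and the same $\gamma$ at $\lambda_0$ for every value of the parameter $a$ under consideration.

Two square holomorphic matrices in any number of variables are *stably equivalent* at a point if, after bordering with identity blocks, they differ near that point by invertible holomorphic factors on the left and right. By taking a Schur complement, a matrix of nullity $g$ at the point is stably equivalent to a $g\times g$ matrix that vanishes there. Stable equivalence and transposition preserve all the $\delta_j$.

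We use three known facts.

**(F1)** If $p$ is an irreducible homogeneous polynomial and a holomorphic germ $f$ has the same zeros as $p$ near $0$, then $f=wp^e$ with $w(0)\ne0$ and $e\ge1$. Indeed, $f$ divides a power of $p$ by the analytic Nullstellensatz. The ring of germs is factorial, and $p$ remains irreducible in it because lowest order forms multiply.

**(F2)** A linear map $\Lambda$ of $\mathbb C^{g\times g}$ with $\det\Lambda(x)=\det x$ has the form $SxT$ or $Sx^{T}T$, with $\det(ST)=1$ [9].

**(F3)** Let the entries of a $g\times g$ matrix $x$, $g\ge2$, be part of a holomorphic coordinate system centered at a point. If $Z$ is holomorphic there and $\operatorname{tr}(\operatorname{adj}(x)Z)=0$, then $Z=Wx+xW'$ with $W,W'$ holomorphic. This is part of the exactness of the Gulliksen–Negård complex; see [12] and [2, Section 2.D].

## 3. Linearizations in open sets from geometric multiplicities

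In this section we describe the holomorphic maps that preserve nullity. The main difficulty is to exclude that such a map raises the determinant to a power. The next lemma does this for $2\times2$ matrices.

**Lemma 3.1.** *Let $\Phi$ be a holomorphic map from a neighborhood of $0$ in $\mathbb C^{2\times2}$ to $\mathbb C^{2\times2}$. Suppose that $\Phi^{-1}(0)=\{0\}$ and $\det\Phi(y)=(\det y)^\mu$ for an integer $\mu\ge1$. Then $\mu=1$.*

The proof is in Appendix A. For homogeneous polynomial maps, the lemma concerns totally invariant quadrics in projective space, a subject studied in [3]. We need it for arbitrary germs.

Once the exponent is known to be one, the rest of the following proposition is an analytic counterpart of the known results on determinant identities mentioned in Section 1. We include a proof by the standard homotopy method.

**Proposition 3.2.** *Let $x_*\in\mathbb C^{m\times m}$ have nullity $g\ge2$. Let $Y(x,z)$ be a square matrix, holomorphic near $(x_*,0)\in\mathbb C^{m\times m}\times\mathbb C^{N}$, such that*
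$$\dim\ker Y(x,z)=\dim\ker x$$
*throughout a neighborhood of that point. Then $Y$ or $Y^T$ is stably equivalent to $x$ at $(x_*,0)$.*

*Proof.* Replace $x$ and $Y$ by $g\times g$ Schur complements. The Schur complement of $x$ and the other three blocks of $x$ form a coordinate system, so those blocks can be included in $z$. Thus we may assume that both matrices are $g\times g$ and that $x_*=0$.

By (F1), $\det Y=w(\det x)^\mu$ with $w(0)\ne0$. Restrict to $z=0$ and $x=\operatorname{diag}(y,\varepsilon I_{g-2})$, where $\varepsilon\ne0$ is small and fixed. At $y=0$ the matrix $Y$ has nullity two. Its $2\times2$ Schur complement therefore vanishes exactly at $y=0$, and its determinant is a unit times $(\det y)^\mu$. After dividing one row by this unit, Lemma 3.1 gives $\mu=1$. Dividing one row of $Y$ by $w$, we may assume that $\det Y=\det x$.

The hypothesis gives $Y(0,z)=0$, so the linear part of $Y$ at the origin is a linear map $\Lambda(x)$. Comparing terms of degree $g$ gives $\det\Lambda(x)=\det x$. By (F2), constant factors and possibly a transposition reduce us to $\Lambda(x)=x$.

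The matrix $Y_s=s^{-1}Y(sx,sz)$ is holomorphic in $(x,z,s)$ near the origin. It satisfies $Y_0=x$ and $\det Y_s=\det x$. Hence
$$\operatorname{tr}\bigl(\operatorname{adj}(Y_s)\,\partial_sY_s\bigr)=0.$$
Since $(Y_s,z,s)$ is a coordinate system, (F3) gives $\partial_sY_s=WY_s+Y_sW'$.

Solve $\partial_sU=WU$ and $\partial_sV=VW'$ with $U=V=I$ at $s=0$. Uniqueness for linear differential equations gives $Y_s=UxV$. For a small fixed $s\ne0$ this reads $Y(sx,sz)=U\,(sx)\,V$, which is the required equivalence after rescaling the variables. ∎

We can now state the result for open sets. Algebraic multiplicities do not appear in its hypothesis.

**Theorem 3.3.** *Let $m\ge2$, and let $G(\lambda)\in\mathbb C(\lambda)^{m\times m}$ have no poles in an open set $\Sigma$. Let $L(\lambda;D)$ be a square pencil whose coefficients are entire functions of $D\in\mathbb C^{m\times m}$. If*
$$\dim\ker L(\lambda;D)=\dim\ker\bigl(G(\lambda)+D\bigr)\quad\text{for all }\lambda\in\Sigma\text{ and all }D,$$
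*then $L(\lambda;D)$ is a linearization of $G(\lambda)+D$ in $\Sigma$ for every $D$.*

*Proof.* Put $Y(x,\lambda)=L(\lambda;x-G(\lambda))$. It suffices to prove that $Y$ or $Y^T$ is stably equivalent to $x$ at every point $(x_*,\lambda_0)$ with $\lambda_0\in\Sigma$, since substituting $x=G(\lambda)+D$ then gives (2). This is trivial if $x_*$ is invertible, and it is Proposition 3.2 if the nullity of $x_*$ is at least two.

If the nullity is one, the two matrices are stably equivalent to their determinants. Here $\det x$ is a local coordinate, so $\det Y$ is a unit times $(\det x)^\mu$. For fixed $\lambda_0$, the exponent $\mu$ is locally constant on the connected set of matrices of rank $m-1$. This set accumulates at $0$, and near $0$ we have $\mu=1$ by Proposition 3.2. Hence $\mu=1$ everywhere. ∎

## 4. Linearizations at a point from algebraic and geometric multiplicities

From now on the hypotheses refer to one point $\lambda_0$, which we take to be $0$ in the proofs. Proposition 3.2 controls only the value of the pencil at that point, as recorded in the next lemma.

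**Lemma 4.1.** *Let $G(\lambda)$ be $m\times m$ and holomorphic at $0$, with $\gamma(G)\ge2$, and let $B\in\mathbb C^{m\times m}$. Let $L(\lambda;D,t)$ be square and holomorphic near the origin, and suppose that it matches $G(\lambda)+D+t\lambda B$ at $0$. Then $L$ or $L^T$ is stably equivalent at the origin to an $m\times m$ matrix $Y(\lambda;D,t)$ such that*
$$Y(0;D,t)=G(0)+D. \tag{3}$$

*Proof.* Apply Proposition 3.2 to $L(0;D,t)$ with $x=G(0)+D$ and $z=t$. Perform the resulting transformations on $L(\lambda;D,t)$. The new matrix equals $\operatorname{diag}(G(0)+D,I)$ at $\lambda=0$. Take the Schur complement of its trailing block. ∎

We may also multiply both families on the right by a constant invertible matrix $T$ and rename $GT$, $DT$, $BT$ as $G$, $D$, $B$. This preserves (3).

### 4.1. Perturbations of the constant coefficient

A generic perturbation of rank $j$ removes the $j$ largest partial multiplicities; see [5, 14, 16]. We borrow this idea by perturbing $j$ columns of $G(\lambda)$. The induced perturbation of $Y$ need not have low rank, so we examine a single Taylor term of its determinant.

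**Lemma 4.2.** *Let $H(\lambda)$ and $E(\lambda;z)$ be $m\times m$ matrices holomorphic near the origin, with $E(\lambda;0)=0$. Let $1\le j<m$, and let $\tau_j$ be the homogeneous part of degree $j$ in $z$ of $\det(H+E)$.*

(a) *$\tau_j$ is divisible by $\lambda^{\delta_j(H)}$. In particular, it is zero if $\delta_j(H)=\infty$.*

(b) *Suppose that $z=U\in\mathbb C^{m\times j}$, $E(0;U)=[\,U\ \ 0\,]$, $j\le\gamma(H)$ and $\delta_j(H)<\infty$. If $H_2$ consists of the last $m-j$ columns of $H$, then*
$$\tau_j\equiv\det[\,U\ \ H_2\,]\pmod{\lambda^{\delta_j(H)+1}}.$$

*Proof.* Expand $\det(H+E)$ by columns. There is one term for each set $S$ of columns taken from $E$. That term has order at least $|S|$ in $z$, and Laplace expansion shows that it is divisible by $\lambda^{\delta_{|S|}(H)}$. Only sets with $|S|\le j$ contribute to $\tau_j$, which proves (a).

For (b), work modulo $\lambda^{\delta_j(H)+1}$. The terms with $|S|<j$ vanish by (1). In those with $|S|=j$, we may replace $E$ by $E(0;U)$. Only $S=\{1,\dots,j\}$ remains. ∎

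**Theorem 4.3.** *Let $G(\lambda)\in\mathbb C(\lambda)^{m\times m}$ have no pole at $\lambda_0$. Let $L(\lambda;D)$ be a square pencil that depends holomorphically on $D$ and matches $G(\lambda)+D$ at $\lambda_0$ for all $D$ near $0\in\mathbb C^{m\times m}$. Then*
$$\delta_j\bigl(L(\lambda;0)\bigr)\ge\delta_j(G)\quad\text{for all }j\ge0.$$
*In particular, if $G(\lambda)$ is regular, its partial multiplicities at $\lambda_0$ majorize those of $L(\lambda;0)$.*

*Proof.* Equality holds by hypothesis for $j=0$ and for $j\ge\gamma(G)$. So let $1\le j<\gamma(G)$. Replace $L$ by the matrix $Y$ of Lemma 4.1, taken with $B=0$ and $t=0$, and put $H=Y(\lambda;0)$. We may assume that $\delta_j(H)<\infty$.

By the Cauchy–Binet formula, after a generic constant multiplication on the right some maximal minor of the last $m-j$ columns of $H$ has order exactly $\delta_j(H)$. Restrict to $D=[\,U\ \ 0\,]$ with $U\in\mathbb C^{m\times j}$. By (3) and Lemma 4.2(b), the coefficient of $\lambda^{\delta_j(H)}$ in $\det Y$ is not identically zero as a function of $U$.

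On the other hand, $G+D$ shares $m-j$ columns with $G$, so its determinant is divisible by $\lambda^{\delta_j(G)}$ for every $U$. The same holds for $\det Y$ because the families match. Thus $\delta_j(H)\ge\delta_j(G)$. ∎

### 4.2. One additional parameter

The main result of the paper states that one more scalar parameter turns all these inequalities into equalities.

**Theorem 4.4.** *Let $G(\lambda)\in\mathbb C(\lambda)^{m\times m}$ have no pole at $\lambda_0$. There is a rank one matrix $B$, depending only on $G(\lambda)$ and $\lambda_0$, with the following property. Let $L(\lambda;D,t)$ be a square pencil that depends holomorphically on $(D,t)$ and matches*
$$X(\lambda;D,t)=G(\lambda)+D+t(\lambda-\lambda_0)B$$
*at $\lambda_0$ for all $(D,t)$ near $0\in\mathbb C^{m\times m}\times\mathbb C$. Then $L(\lambda;0,0)$ is a linearization of $G(\lambda)$ at $\lambda_0$.*

*Proof.* Let $J$ be the set of indices $1\le j<\gamma(G)$ with $\delta_j(G)<\infty$. By (2) and Theorem 4.3, it suffices to prove that $\delta_j(L(\lambda;0,0))\le\delta_j(G)$ for $j\in J$.

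*Step 1: choice of $B$.* Choose an invertible matrix $T$ such that, for each $j\in J$, the matrix $G^{(j)}$ formed by the last $m-j$ columns of $GT$ satisfies the following conditions:

- $\operatorname{rank}G^{(j)}(0)=\operatorname{rank}G(0)$;
- some maximal minor of $G^{(j)}$ has order $\delta_j(G)$.

These are finitely many nonempty Zariski open conditions, so such a $T$ exists. The local Smith form gives $G^{(j)}=C_jR_j$, where both factors are holomorphic, $C_j(0)$ has full column rank $m-j$, and $R_j$ is square with $\operatorname{ord}\det R_j=\delta_j(G)$.

Choose $v\ne0$ outside the ranges of all the $C_j(0)$, and set $B=ve_1^TT^{-1}$. After multiplying on the right by $T$, we have $B=ve_1^T$.

*Step 2: the first nonzero coefficient of the determinant.* Fix $j\in J$, and write $\delta=\delta_j(G)$, $C=C_j$ and $R=R_j$. By the rank condition, we can add constant combinations of the last $m-j$ columns to the first $j$ columns so that
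$$G=[\,G_1\ \ CR\,],\qquad G_1(0)=0.$$
This operation leaves $B$ unchanged. Replace $L$ by the matrix $Y$ of Lemma 4.1, put $H=Y(\lambda;0,0)$, and restrict to $D=[\,U\ \ 0\,]$ with $U=[u_1,\dots,u_j]$. Then
$$
\det X=\det R(\lambda)\,\det\bigl[\,U+t\lambda ve_1^T+G_1(\lambda)\ \ \ C(\lambda)\,\bigr], \tag{4}
$$
where now $e_1\in\mathbb C^j$. Hence $\alpha(X)\ge\delta$, with strict inequality exactly on the zero set of
$$\ell(U)=\det[\,U\ \ C(0)\,].$$
After a linear change of variables, $\ell$ is a nonzero multiple of a generic $j\times j$ determinant. It is therefore irreducible and homogeneous of degree $j$. Since the families match, (F1) gives
$$
\det Y=\lambda^\delta\bigl(w(U,t)\,\ell(U)^e+\lambda\,h(\lambda;U,t)\bigr) \tag{5}
$$
in a neighborhood of the origin, where $w$ and $h$ are holomorphic, $w$ has no zeros, and $e\ge1$.

*Step 3: the exponent $e$ is one.* Let $f$ be the derivative at $0$ of the first column of $G_1$. The polynomial
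$$\det[\,tv+f,\ u_2,\dots,u_j,\ C(0)\,]$$
in $t,u_2,\dots,u_j$ is not identically zero, because $v$ is not in the range of $C(0)$. Choose small values $t^\circ,u_2^\circ,\dots,u_j^\circ$ at which it does not vanish, and put $U^\circ=[0,u_2^\circ,\dots,u_j^\circ]$. By (4), $\alpha(X)=\delta+1$ at $(U^\circ,t^\circ)$. The same is true of $Y$. Since $\ell(U^\circ)=0$, it follows that
$$h(0;U^\circ,t^\circ)\ne0.$$

By (3), the first column of $Y$ equals $u_1$ when $\lambda=0$. The implicit function theorem gives a holomorphic vector $u_1(\lambda)$, with $u_1(0)=0$, such that this column vanishes along the curve
$$U(\lambda)=[u_1(\lambda),u_2^\circ,\dots,u_j^\circ],\qquad t=t^\circ.$$
Along this curve $\det Y=0$, so (5) yields
$$w(U(\lambda),t^\circ)\,\ell(U(\lambda))^e=-\lambda\,h(\lambda;U(\lambda),t^\circ).$$
The right-hand side has a simple zero at $\lambda=0$. Hence $e=1$.

*Step 4: conclusion.* By (5) with $e=1$, the part of degree $j$ in $(U,t)$ of $\det Y$ has the nonzero coefficient $w(0)\ell(U)$ at $\lambda^\delta$. By Lemma 4.2(a), that part is divisible by $\lambda^{\delta_j(H)}$. Therefore $\delta_j(H)\le\delta$. ∎

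**Remark 4.5.** The proofs use only that $G$ and $L$ are holomorphic in $\lambda$. The conclusions about the $\delta_j$ therefore hold also for analytic matrix functions, and for polynomial matrices of any degree in place of pencils.

## 5. Limits of the test

We present the examples as polynomial matrices $Y$ of bounded degree. The Frobenius companion pencil of $Y$ is affine in the coefficients of $Y$ and unimodularly equivalent to $\operatorname{diag}(Y,I)$ [10]. Thus each example gives a family of pencils with the same properties.

The first result shows that $t$ cannot be removed from Theorem 4.4. It also shows that, for two partial multiplicities, Theorem 4.3 gives the only restriction.

**Theorem 5.1.** *Let $1\le p\le s$ and $1\le p'\le s'$ be integers. The following statements are equivalent.*

(a) *There are a regular polynomial matrix $G(\lambda)$ with partial multiplicities $(s,p)$ at $0$, and a square pencil $L(\lambda;D)$ affine in $D$, such that $L(\lambda;D)$ matches $G(\lambda)+D$ at $0$ for all $D$ and $L(\lambda;0)$ has partial multiplicities $(s',p')$ at $0$.*

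(b) *$p+s=p'+s'$ and $p\le p'$.*

*Proof.* Theorem 4.3 shows that (a) implies (b). For the converse, if $p=p'$ take the companion pencil of $\operatorname{diag}(\lambda^s,\lambda^p)+D$. Otherwise $p<p'\le s'<s$. Put $k=p+s$ and
$$
G=\begin{bmatrix}\lambda^p&\lambda^{p'}\\ \lambda^{s'}&2\lambda^s\end{bmatrix},\qquad
D=\begin{bmatrix}a&b\\ c&d\end{bmatrix},\qquad
Y=\begin{bmatrix}a+d\lambda^p&b+\lambda^{p'}\\ c+\lambda^{s'}&d+2\lambda^s\end{bmatrix}.
$$
Both $G+D$ and $Y$ equal $D$ at $\lambda=0$, so their geometric multiplicities agree. Moreover,
$$
\begin{aligned}
\det(G+D)&=ad-bc+d\lambda^p-c\lambda^{p'}-b\lambda^{s'}+2a\lambda^s+\lambda^k,\\
\det Y&=ad-bc+d^2\lambda^p-c\lambda^{p'}-b\lambda^{s'}+2a\lambda^s+(2d-1)\lambda^k.
\end{aligned}
$$
If $d\ne0$, both have order $0$ when $ad\ne bc$, and order $p$ otherwise. If $d=0$, they differ only in the sign of the coefficient of $\lambda^k$. So the families match.

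At $D=0$ both determinants have order $k$. The least order of an entry is $p$ for $G$ and $p'$ for $Y$, which gives the stated partial multiplicities. ∎

In the next two examples, $P(\lambda)$ ranges over all $2\times2$ polynomial matrices of degree at most two, and $\lambda_0=0$. Write
$$\det P(\lambda)=c_0+\lambda r(\lambda),\qquad c_0=\det P(0).$$
Each construction sends $P=\lambda^2I$, which has partial multiplicities $(2,2)$, to a matrix with partial multiplicities $(3,1)$.

**Example 5.2 (Both multiplicities must be tested under perturbation).** Consider
$$
Y_1=\begin{bmatrix}c_0&-\lambda\\ r(\lambda)&c_0\end{bmatrix},\qquad Y_2=P(0)+\begin{bmatrix}\lambda&0\\0&\lambda^3\end{bmatrix}.
$$
Since $\det Y_1=c_0^2+\lambda r(\lambda)$, the matrix $Y_1$ has the correct $\alpha$ for every $P$. The matrix $Y_2$ has the correct $\gamma$ for every $P$. At $P=\lambda^2I$, each has both numbers correct and the wrong partial multiplicities.

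**Example 5.3 (Real coefficients and complex conjugation).** Let $\rho$ be the sum of the squared moduli of the entries of $P(0)$, and put
$$
Y=\begin{bmatrix}\rho&-\lambda\\ r(\lambda)&c_0\end{bmatrix}.
$$
Then $\det Y=\rho c_0+\lambda r(\lambda)$, and $\rho c_0=0$ exactly when $c_0=0$. Also, $Y(0)=0$ exactly when $P(0)=0$, since the latter forces $c_0=r(0)=0$. Thus $Y$ matches $P$ at $0$ for every $P$.

Consequently, holomorphic dependence cannot be weakened to real analytic dependence in Theorem 4.4. For real $P$ the formula is polynomial in the coefficients, so testing only real data is also insufficient.

Structural restrictions on the coefficients can invalidate the results even when every point is tested.

**Example 5.4 (Triangular matrices).** For polynomials $f_1,f_2,h$ of degree at most two, the matrices
$$
\begin{bmatrix}f_1&h\\0&f_2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}f_1&h^2\\0&f_2\end{bmatrix}
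$$
have the same determinant, and the same rank at every point. For $f_1=f_2=\lambda^2$ and $h=\lambda$, their partial multiplicities at $0$ are $(3,1)$ and $(2,2)$.

**Example 5.5 (Limits of Theorem 3.3).** For polynomials $a,b,c$, the matrices
$$
\begin{bmatrix}a&b\\ b&c\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}a^2&2ac-b^2\\ b^2&c^2\end{bmatrix}
$$
vanish at the same points and have determinants $ac-b^2$ and $(ac-b^2)^2$. They therefore have the same rank everywhere, while the algebraic multiplicities are doubled. So Theorem 3.3 fails if only symmetric data are tested.

It also fails for $m=1$, by squaring. Over an algebraically closed field of characteristic $p>0$, its analogue for polynomial formulas fails for every $m$: raising all entries to the power $p$ preserves the rank and raises the determinant to the power $p$.

## 6. Application to families of rational matrices

The matrix $B$ in Theorem 4.4 depends on $G(\lambda)$. It need not be known when the family contains all perturbations by pencils, in the following sense.

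**Definition 6.1.** Let $G_a(\lambda)$, with $a$ in an open set $\mathcal U\subseteq\mathbb C^N$, be $m\times m$ rational matrices without a pole at $\lambda_0$. The family *admits pencil perturbations at* $\lambda_0$ if, for each $a\in\mathcal U$, there are rational matrices $W_1,W_2$ regular at $\lambda_0$ and a holomorphic germ $\varphi$ with $\varphi(0,0)=a$ such that
$$G_{\varphi(D_0,D_1)}=G_a+W_2\,(D_0+\lambda D_1)\,W_1$$
for all small $D_0,D_1\in\mathbb C^{m\times m}$.

**Corollary 6.2.** *Suppose that $G_a(\lambda)$ admits pencil perturbations at $\lambda_0$, and let $L_a(\lambda)$ be a square pencil holomorphic in $a\in\mathcal U$. Then $L_a$ is a linearization of $G_a$ at $\lambda_0$ for all $a\in\mathcal U$ if and only if the two families match at $\lambda_0$.*

*Proof.* Necessity follows from (2). For sufficiency, apply Theorem 4.4 to $W_2^{-1}G_aW_1^{-1}$ and the pencil $L_{\varphi(D-t\lambda_0B,\,tB)}$. ∎

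**Example 6.3.** The following families admit pencil perturbations.

(i) The families of [18, 19], away from their potential poles, since their constant and linear coefficients are free.

(ii) The NLEIGS family $\sum_i b_i(\lambda)D_i$ of [13], away from its poles $\xi_i$, if $\xi_1$ differs from the first node. Indeed, $b_0$ and $b_1$ then span all polynomials of degree at most one divided by $1-\lambda/\xi_1$. The same holds in the low rank case if the first two coefficients are unrestricted.

(iii) The square matrices $N_2MN_1^T$ associated with block full rank pencils [7, Theorem 5.4], where $M$ is an arbitrary pencil and $N_1,N_2$ are fixed and have full row rank at $\lambda_0$. Choose constant matrices $J_i$ with $N_i(\lambda_0)J_i$ invertible, and add $J_2(D_0+\lambda D_1)J_1^T$ to $M$.

The standard pencils for these families are already known to be local linearizations [7]. Corollary 6.2 gives the same conclusion for every holomorphic construction that matches them.

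The test extends to poles when it is applied also to the state matrices.

**Corollary 6.4.** *Let $P(\lambda)$ be a square polynomial system matrix, minimal at $\lambda_0$, with transfer function $G(\lambda)$. Let $\mathcal L(\lambda;D_0,D_1)$ be a square linear polynomial system matrix with a fixed partition, holomorphic in $(D_0,D_1)$ near zero, such that $\mathcal L(\lambda;0,0)$ is minimal at $\lambda_0$. Suppose that $\mathcal L$ matches $P+D_0+\lambda D_1$ at $\lambda_0$, and that their state matrices also match at $\lambda_0$. Then $\mathcal L(\lambda;0,0)$ is a linearization of $G(\lambda)$ at $\lambda_0$.*

*Proof.* Apply Theorem 4.4 to $P$, and then to its state matrix, perturbing only that block. This shows that $P$ and $\mathcal L(\lambda;0,0)$ have the same $\delta_j$, and so do their state matrices.

By minimality and [7, Theorem 3.6], the two transfer functions have the same pole and zero elementary divisors at $\lambda_0$. They also have the same nullity over $\mathbb C(\lambda)$, since taking a Schur complement preserves it. Their local Smith–McMillan forms therefore agree after bordering with identity blocks. ∎

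Finally, we record a consequence for constant matrices. In contrast with [1], it involves one eigenvalue and does not require the map to be invertible.

**Corollary 6.5.** *Let $\Psi$ be a holomorphic map from an open subset of $\mathbb C^{m\times m}$ to $\mathbb C^{n\times n}$ that preserves the algebraic and geometric multiplicities of $0$ (both are zero for an invertible matrix). Then $\Psi$ preserves the sizes of the Jordan blocks at $0$.*

*Proof.* Fix $A$ in the domain. For small $D_0,D_1$, the pencil $\lambda I-\Psi\bigl((I+D_1)^{-1}(A-D_0)\bigr)$ matches $\lambda I-A+D_0+\lambda D_1$ at $0$. Apply Theorem 4.4 to $\lambda I-A$. ∎

## 7. Conclusions and future work

For holomorphic constructions on square complex families that admit pencil perturbations, the characterization of local linearizations in [7] reduces to the algebraic and geometric multiplicities. At a point, neither multiplicity can be omitted, and perturbing only the constant coefficient is not enough. For real or triangular data, the gap pointed out in [7] does occur.

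We have not determined which majorizations occur in Theorem 4.3 when there are three or more partial multiplicities. We also leave open whether Theorem 4.4 has analogues for rectangular matrices, for complex symmetric families, and in positive characteristic.

## Appendix A. Proof of Lemma 3.1

Let $y_1,\dots,y_4$ be the entries of $y$, and put $q=\det y$ and $\omega=dy_1\wedge\dots\wedge dy_4$. Let $\mathcal A^p$ be the space of germs at $0$ of forms $\theta/q^s$, where $\theta$ is a holomorphic $p$-form and $s\ge0$. We first compute $\mathcal H=\mathcal A^4/d\mathcal A^3$ by the classical reduction of pole order.

Let $\iota$ denote contraction, and let $\eta=\sum_i y_i\partial_i$. If $f$ is homogeneous of degree $k$, then
$$
d\left(\frac{f\,\iota_\eta\omega}{q^s}\right)=(k+4-2s)\,\frac{f\omega}{q^s}.
$$
Dividing homogeneous components by nonzero integers preserves convergence. Hence, for any germ $f$, the class of $f\omega/q^s$ depends only on the component of $f$ of degree $2s-4$. In particular,
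$$
f\omega/q\in d\mathcal A^3\quad\text{for every holomorphic germ } f. \tag{6}
$$

If $s\ge3$, the remaining component has positive degree. It can be written as $\sum_i f_i\,\partial_iq$, because the derivatives of $q$ span the linear forms. The identity
$$
d\left(\frac{\sum_i f_i\,\iota_{\partial_i}\omega}{q^{s-1}}\right)=\frac{\sum_i\partial_if_i}{q^{s-1}}\,\omega-(s-1)\frac{\sum_i f_i\,\partial_iq}{q^s}\,\omega
$$
then lowers the order of the pole. Thus the class of $\omega/q^2$ spans $\mathcal H$.

This class is nonzero. Indeed, $\omega/q^2$ is the invariant holomorphic volume form of $GL_2(\mathbb C)$, and its restriction to $U(2)$ is a nonzero multiple of the Haar volume form. By invariance, its integral over the closed manifold $\varepsilon U(2)$ is nonzero for every $\varepsilon>0$. The integral of an exact form is zero. Hence $\dim\mathcal H=1$.

Since $\Phi^{-1}(0)=\{0\}$, the map $\Phi$ restricts to a branched covering, of some degree $\nu\ge1$, between arbitrarily small neighborhoods of $0$. The *trace* $\Phi_*\theta$ of a form is defined off the branch locus by summing over the local inverses of $\Phi$. We use the theorem that the trace of a holomorphic form under such a covering of complex manifolds extends holomorphically across the branch locus [11]. By construction, the trace commutes with $d$ and satisfies
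$$\Phi_*\bigl((f\circ\Phi)\,\theta\bigr)=f\,\Phi_*\theta,\qquad \Phi_*\Phi^*\theta=\nu\theta.$$

Because $q\circ\Phi=q^\mu$, the pullback $\Phi^*$ preserves each $\mathcal A^p$. So does the trace, since
$$\Phi_*(\theta/q^s)=q^{-s}\,\Phi_*\bigl(q^{s(\mu-1)}\theta\bigr).$$
Both maps therefore act on $\mathcal H$, and $\Phi_*\Phi^*=\nu$ shows that $\Phi_*$ is not zero on $\mathcal H$.

Suppose now that $\mu\ge2$. Then $q^{\mu-2}\omega$ is holomorphic, and
$$\Phi_*(\omega/q^2)=q^{-1}\,\Phi_*\bigl(q^{\mu-2}\omega\bigr)$$
is exact by (6). So $\Phi_*$ annihilates the generator of $\mathcal H$, a contradiction. ∎
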